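# Certifying ε-equilibria in non-monotone stochastic games with a dimension-free amount of data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven methods, Stochastic Nash games, Algorithmic stability, Equilibrium selection

**Abstract.** We study stochastic generalized Nash equilibrium problems (SGNEPs) known only through $s$ samples. Existing dimension-free certificates need monotonicity or a related property of the game mapping. We show that no such property is needed when the uncertainty is Gaussian with known covariance, or has bounded, locally dependent components with unknown distribution. A randomized selection rule returns an $\varepsilon$-equilibrium with $\varepsilon$ of order $\sigma\log(M\sqrt s/\sigma)/\sqrt s$, where $\sigma$ measures the noise at a single strategy profile and $M$ bounds the uncertain part of the mapping. The bound does not depend on the number of decision variables, the number of unknown parameters, or the smoothness of the game. It is optimal up to the logarithm, whereas solving the sample average game in dimension $n$ can leave an error of order $\sqrt{n/s}$.

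## 1. Introduction

When the costs in a game depend on a random variable, an equilibrium must usually be computed from a finite record of its realizations. Fabiani and Franci (2026a) ask how far from a true equilibrium the result can be. They seek an explicit certificate that does not involve the dimension of the game, and pursue it through algorithmic stability for strongly monotone games.¹ Related guarantees are known under strong monotonicity (Fabiani & Franci, 2026b; Zhao et al., 2024), monotonicity (Chen & Luo, 2024; Ji et al., 2026), and some structured relaxations of it (Xiao & Shanbhag, 2025).

For general games there is an evident obstacle. The sample average estimates the game mapping at any *fixed* profile with error $\sigma/\sqrt s$. The profile we return, however, is chosen after seeing the data, and it may look like an equilibrium only because the noise there is unusually large. The usual remedy is to estimate the whole game uniformly (Areyan Viqueira et al., 2019; Shapiro et al., 2009), which multiplies the sample size by the dimension $n$.

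One can also run a solver through a mechanism for adaptive data analysis (Bassily et al., 2016; Dwork et al., 2015; Wang et al., 2016). The resulting bounds, including the recent ones of Gribelyuk et al. (2026) and Nikolov and Tang (2026), grow with the number or complexity of the queries, or with the size of the sample space. For general adaptive queries such growth is unavoidable (Lyu & Talwar, 2024).

We prove that, for broad classes of uncertainty, **finding an equilibrium takes nearly as few samples as checking a given one**, however complicated the game is. For example, a fixed point of an arbitrary Lipschitz map, observed through a Gaussian random field with known covariance, can be found at the pointwise noise level up to one logarithm, in every dimension (Corollary 1). To our knowledge, these are the first dimension-free guarantees that impose no monotonicity-type or potential structure on the game. Table 1 compares them with earlier ones.

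**Table 1.** Finite-sample guarantees for equilibrium problems.

| Approach | Game mapping | Uncertainty | Growth of the error with problem size |
|---|---|---|---|
| Stability (Fabiani & Franci, 2026b; Zhao et al., 2024) | strongly monotone | bounded oracle | none |
| Regularization (Chen & Luo, 2024; Ji et al., 2026) | monotone | bounded variance | none |
| Uniform convergence | Lipschitz | bounded oracle | $\sqrt n$ |
| Adaptive data analysis | arbitrary | bounded or Gaussian queries | with the queries or the sample space |
| This paper | continuous | Gaussian or locally dependent | none |

The rule is simple to describe. A random walk, which never sees the data, moves through candidate models of the game. Each step perturbs the current model in a direction to which *its own equilibrium* is sensitive. The data are used only to accept or reject the endpoint. One more step costs only a bounded factor in probability, so the accepted model can hardly be improved by another step. It must therefore fit the data where its equilibrium is decided. A hierarchy of batches then removes the bias caused by this selection.

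The result has two limits. It does not cover arbitrary unknown dependence among the components of the uncertainty. It also concerns data and not computation: the rule may call a deterministic solver an enormous number of times.

¹ We use none of the results of that paper. Its step-size condition, $(1+\gamma\kappa)\rho+\gamma\kappa<1$ in its notation, cannot hold as stated, because $\mu\le\kappa$ forces $\rho\ge|1-\gamma\kappa|$.

### 1.1. Stability notions and preliminary results

A *body* is a nonempty compact convex set $\mathcal K\subset\mathbb R^d$ with $\mathcal K=-\mathcal K$. We use repeatedly that $a\mathcal K+b\mathcal K=(a+b)\mathcal K$ for $a,b\ge0$, and that averages of points of $\mathcal K$ lie in $\mathcal K$.

Equilibria of non-monotone games can jump under small perturbations. We therefore ask for stability of the *distribution* of the output, as in differential privacy.

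**Definition 1.** A randomized rule that maps $y\in\mathbb R^d$ to $\eta$ with probability $q(\eta\,|\,y)$ is *$\lambda$-stable* with respect to $\mathcal K$ if, for every possible output $\eta$, the function $\ln q(\eta\,|\,\cdot)$ is of class $\mathcal C^1$ with gradient in $\lambda\mathcal K$.

The next property says that conditioning on the output of a stable rule barely moves the mean of a sample average.

**Definition 2.** The distribution of a random vector $\xi\in\mathbb R^d$ with mean $\theta$ is *$(\mathcal K,\nu)$-regular* if $\theta\in\mathcal K$ and the following holds. For all $m\ge1$, $\lambda>0$, and $\psi\in\mathcal C^1(\mathbb R^d)$ with $\nabla\psi\in\lambda\mathcal K$ everywhere, the average $\bar\xi$ of $m$ iid copies of $\xi$ satisfies

$$\frac{\mathbb E\big[(\bar\xi-\theta)\,e^{\psi(\bar\xi)}\big]}{\mathbb E\big[e^{\psi(\bar\xi)}\big]}\in\frac{\nu\lambda}{m}\,\mathcal K, \tag{1}$$

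both expectations being finite.

**Lemma 1.** *The following distributions are regular.*

*(i) If $\theta\in\mathcal K$ and $\Sigma\mathcal K\subseteq\nu\mathcal K$, then $\mathcal N(\theta,\Sigma)$ is $(\mathcal K,\nu)$-regular. In particular, $\mathcal N(\theta,I)$ is $(\mathcal K,1)$-regular for every body containing $\theta$.*

*(ii) Let $\xi\in[-1,1]^d$. Suppose that each index $k$ belongs to a set $\mathcal V_k$ of at most $D$ indices such that $\xi_k$ is independent of the vector $(\xi_l)_{l\notin\mathcal V_k}$. Then the distribution of $\xi$ is $([-1,1]^d,2D)$-regular.*

The proof is in Appendix A. In (ii), neither the distribution nor the sets $\mathcal V_k$ need be known.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a closed convex set $C$, $\operatorname{proj}_C$ is the Euclidean projection and $\mathrm N_C$ is the normal cone. The operator $\operatorname{col}$ stacks vectors, and $\Phi$ is the standard normal distribution function. If $u$ is uniform on $\{-1,1\}^p$, then for all $v\in\mathbb R^p$ and $A\in\mathbb R^{p\times d}$,

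$$\mathbb E|\langle u,v\rangle|\ge\|v\|/\sqrt2,\qquad \mathbb E\|A^\top u\|^2=\|A\|_F^2. \tag{2}$$

The first relation is Khintchine's inequality with the constant of Szarek (1976).

## 2. Problem formulation

### 2.1. Stochastic games without monotonicity

There are $N$ agents. Agent $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $\mathbb J_i(x)=\mathbb E[f_i(x,\xi)]$, subject to the shared constraint $x=(x_i,x_{-i})\in\mathcal X\subset\mathbb R^n$. The vector $\xi\in\mathbb R^d$ has unknown distribution $\mathbb P$ and mean $\theta$. We write $O(x,\xi)=\operatorname{col}(\nabla_{x_i}f_i(x,\xi))$ for the sampled pseudogradient.

**Standing Assumption 1.** *The set $\mathcal X$ is nonempty, compact and convex. Each $\mathbb J_i$ is convex and differentiable in $x_i$, and $\mathbb F(x):=\operatorname{col}(\nabla_{x_i}\mathbb J_i(x))=\mathbb E[O(x,\xi)]$ is continuous.*

To measure errors, we fix a partition of the $n$ coordinates into $B$ blocks, and denote the $i$th block of a vector $e$ by $e_i$.

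**Definition 3.** A point $x\in\mathcal X$ is an *$\varepsilon$-SGNE* if there is $e\in\mathbb R^n$ with $\max_{i\le B}\|e_i\|\le\varepsilon$ such that

$$\langle\mathbb F(x)+e,\;x'-x\rangle\ge0\quad\text{for all }x'\in\mathcal X. \tag{3}$$

For $\varepsilon=0$ this is a variational stochastic generalized Nash equilibrium (SGNE). With one block per agent, convexity shows that a feasible deviation to $x_i'$ saves agent $i$ at most $\varepsilon\|x_i'-x_i\|$. With $B=1$, the condition reads $\operatorname{dist}(0,\mathbb F(x)+\mathrm N_{\mathcal X}(x))\le\varepsilon$. At interior points this is $\|\mathbb F(x)\|\le\varepsilon$, the type of residual used by Fabiani and Franci (2026a).

The costs serve only to interpret (3). The proofs apply to any continuous mapping $\mathbb F$ on $\mathcal X$.

### 2.2. The data and the uncertainty model

We observe $s$ iid samples $\xi^{(1)},\dots,\xi^{(s)}$. We also know how the game depends on the unknown vector $\theta$, whose dimension can be arbitrarily large.

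**Standing Assumption 2.** *We are given continuous mappings $\mathbb F^z:\mathcal X\to\mathbb R^n$, $z\in\mathbb R^d$, with $\mathbb F^\theta=\mathbb F$. We are also given matrices $A_i(x)\in\mathbb R^{p_i\times d}$, a body $\mathcal K$, and constants $\sigma,M,\nu>0$ such that, for every block $i$ and $x\in\mathcal X$:*

*(i) $\|\mathbb F_i^z(x)-\mathbb F_i^{z'}(x)\|\le\|A_i(x)(z-z')\|$ for all $z,z'$;*

*(ii) $\|A_i(x)\|_F\le\sigma$, and $\|A_i(x)z\|\le M$ for all $z\in\mathcal K$;*

*(iii) $\mathbb P$ is $(\mathcal K,\nu)$-regular.*

This assumption does not restrict the strategic interaction. It covers the following cases.

**(a) Gaussian uncertainty.** Let $O(x,\xi)=b(x)+A(x)\xi$, with $b$ and $A$ continuous and $\xi$ Gaussian with known nonsingular covariance. Change variables so that the covariance is $I$, and discard the directions annihilated by every $A(x)$. Set $\mathbb F^z=b+Az$. Then $\|A_i(x)\|_F^2$ is exactly the total variance of $O_i(x,\xi)$. If $\|\mathbb F_i-b_i\|\le M$ on $\mathcal X$ for all $i$, take $\nu=1$ and

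$$\mathcal K=\{z:\|A_i(x)z\|\le M\text{ for all }i,x\}.$$

This closed, symmetric, convex set contains no line, so it is a body. The numerical example of Fabiani and Franci (2026a) has this affine Gaussian form.

**(b) Bounded uncertainty with unknown distribution.** Let $O$ and $\mathbb F^z$ be affine as above, and let $\xi$ be as in Lemma 1(ii). Suppose that $\|O_i\|\le M$ on $\mathcal X\times[-1,1]^d$, and take $\mathcal K=[-1,1]^d$, $\nu=2D$. Since $2A_i(x)z=O_i(x,z)-O_i(x,-z)$, condition (ii) holds, with $\sigma\le M$ by (2). The entries of $\xi$ may be nonlinear features of underlying random variables.

**(c) Nonlinear dependence on independent events.** Let $\xi\in\{-1,1\}^d$ have independent entries with unknown means. Let $O$ be continuous in $x$, with

$$\|O_i(x,\xi)-O_i(x,\xi')\|\le\sum_kc_{ik}(x)|\xi_k-\xi'_k|,\qquad c_{ik}\ge0,\quad\sum_kc_{ik}(x)\le M.$$

Take $\mathcal K=[-1,1]^d$, and define $\mathbb F^z$ as the expectation of $O$ under the product distribution with mean $\operatorname{proj}_{\mathcal K}(z)$. Coupling each entry separately bounds the left-hand side of (i) by $\sum_kc_{ik}(x)|z_k-z_k'|$. By the Cauchy–Schwarz inequality, the assumption holds with $A_i(x)=\operatorname{diag}\big(\sqrt{Mc_{ik}(x)}\big)$, $\sigma=M$ and $\nu=2$.

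## 3. SGNE seeking through stable selection

We first describe the selection rule. We then prove that it is stable and that its output cannot be improved by one step, and combine these facts into the certificate.

### 3.1. The selection method

A variational inequality with a continuous mapping on a nonempty compact convex set has a solution (Facchinei & Pang, 2003, Cor. 2.2.5). Fix *any* map $S:\mathbb R^d\to\mathcal X$, chosen before seeing the data, such that

$$\langle\mathbb F^z(S(z)),\;x'-S(z)\rangle\ge0\quad\text{for all }x'\in\mathcal X. \tag{4}$$

No continuity is required of $S$.

Fix $\delta\in(0,1)$ and an integer $1\le L\le s$. Form $L$ disjoint batches of $m=\lfloor s/L\rfloor$ samples, with averages $y_1,\dots,y_L$, and put $y_0=0$. Define

$$\rho_j=2^{2-j},\qquad \tau=\frac{9\nu}{m},\qquad \ell=\ln\frac{4B}{\delta},\qquad \gamma=\frac1\sigma\sqrt{\frac{2\tau\ell}{L}}. \tag{5}$$

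A *state* is a tuple $\eta=(\eta_1,\dots,\eta_L)$ with $\eta_j\in\rho_j\mathcal K$. It represents the model $z(\eta)=\sum_j\eta_j$, whose equilibrium is $x(\eta)=S(z(\eta))$. Its misfit to the data $y=(y_1,\dots,y_L)$ is

$$H(\eta,y)=\frac1{2\tau}\sum_{j=1}^L\|\eta_j-(y_j-y_{j-1})\|^2. \tag{6}$$

Given a block $i$ and $u\in\{-1,1\}^{p_i}$, a *step* takes $\eta$ to the state $T_{i,u}\eta$ with components

$$(T_{i,u}\eta)_j=\operatorname{proj}_{\rho_j\mathcal K}\big(\eta_j+\gamma A_i(x(\eta))^\top u\big),\qquad j=1,\dots,L. \tag{7}$$

A *random step* draws $i$ uniformly and then $u$ uniformly.

> **Algorithm 1: Stable equilibrium selection**
>
> **Initialization:** Compute $y_1,\dots,y_L$.
>
> **Repeat until acceptance:**
> 1. Draw $t\in\{0,1,2,\dots\}$ with probability $2^{-t-1}$.
> 2. Starting from the state $0$, take $t$ independent random steps to reach $\eta$.
> 3. Accept $\eta$ with probability $e^{-H(\eta,y)}$.
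>
> **Output:** $x(\eta)$.

Let $\pi$ be the distribution of the state produced by Steps 1–2. It is carried by a countable set and does not depend on the data. Each trial is accepted with the same positive probability, so the algorithm stops almost surely. The accepted state has distribution

$$q(\eta\,|\,y)=\frac{\pi(\eta)e^{-H(\eta,y)}}{Z(y)},\qquad Z(y)=\sum_{\eta'}\pi(\eta')e^{-H(\eta',y)}. \tag{8}$$

**Remark 1.** Several ingredients are borrowed.

- Formula (8) is the exponential mechanism of McSherry and Talwar (2007).
- Correcting a model along a query that it answers badly is the idea of Hardt and Rothblum (2010). Guessing the correction at random recalls the walk of Schöning (1999).
- Proving generalization through the conditional mean of the data given the output follows Jung et al. (2020).
- The differences in (6) telescope as in multilevel Monte Carlo (Giles, 2008).

What removes the dimension is the use of the solver-driven walk as the *prior* in (8), together with the shrinking bodies $\rho_j\mathcal K$. The length of the walk never enters the analysis.

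### 3.2. A dimension-free bound for ε-SGNE

From now on, $(y,\eta)$ has the joint distribution determined by $\mathbb P$ and (8). For a state with $\pi(\eta)>0$, let

$$\bar y_j=\bar y_j(\eta):=\mathbb E[y_j\,|\,\eta],\qquad \bar y_0=0.$$

These vectors depend on $\mathbb P$ and appear only in the proofs. In high dimension, the differences $y_j-y_{j-1}$ are typically far outside $\rho_j\mathcal K$. Stability places their conditional means inside.

**Lemma 2.** *For every state with $\pi(\eta)>0$,*

$$\bar y_j-\bar y_{j-1}\in\rho_j\mathcal K\quad(j=1,\dots,L),\qquad \bar y_L-\theta\in2^{-L}\mathcal K. \tag{9}$$

**Proof.** Put $c_j(\eta)=\eta_j-\eta_{j+1}$, with $\eta_{L+1}=0$. Expanding (6) and cancelling the terms that do not involve $\eta$ gives

$$q(\eta\,|\,y)\propto\pi(\eta)\exp\Big(\frac1\tau\sum_j\langle c_j(\eta),y_j\rangle-\frac1{2\tau}\sum_j\|\eta_j\|^2\Big).$$

The states form a bounded set, so the normalizing sum can be differentiated termwise:

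$$\nabla_{y_j}\ln q(\eta\,|\,y)=\frac1\tau\Big(c_j(\eta)-\sum_{\eta'}q(\eta'\,|\,y)\,c_j(\eta')\Big).$$

For $j<L$, $c_j$ takes values in $\frac32\rho_j\mathcal K$, while $c_L$ takes values in $\rho_L\mathcal K$. Hence, with the other batches fixed, the rule is $\lambda_j$-stable in $y_j$, where $\lambda_j=3\rho_j/\tau$ for $j<L$ and $\lambda_L=2\rho_L/\tau$.

The batches are independent. We may therefore apply (1) conditionally on the other batches $y_{-j}$, with $\psi=\ln q(\eta\,|\,\cdot)$:

$$\mathbb E\big[(y_j-\theta)\,q(\eta\,|\,y)\,\big|\,y_{-j}\big]\in\frac{\nu\lambda_j}{m}\,\mathbb E\big[q(\eta\,|\,y)\,\big|\,y_{-j}\big]\,\mathcal K.$$

Average over $y_{-j}$ and divide by $\mathbb E[q(\eta\,|\,y)]>0$. By Bayes' rule and $\tau=9\nu/m$,

$$\bar y_j-\theta\in\tfrac13\rho_j\mathcal K\quad(1\le j\le L),\qquad \bar y_L-\theta\in\tfrac29\rho_L\mathcal K\subseteq2^{-L}\mathcal K.$$

Since $\theta\in\mathcal K$ and $\rho_1=2$, we get $\bar y_1\in\frac53\mathcal K\subseteq\rho_1\mathcal K$. For $j\ge2$, we get $\bar y_j-\bar y_{j-1}\in\frac13(\rho_j+\rho_{j-1})\mathcal K=\rho_j\mathcal K$. □

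Next, a random step from the accepted state is unlikely to reduce the misfit by much. We write $\mathbb E_{i,u}$ for the expectation over that step.

**Lemma 3.** *For every $y$,*

$$\sum_\eta q(\eta\,|\,y)\;\mathbb E_{i,u}\Big[e^{H(\eta,y)-H(T_{i,u}\eta,\,y)}\Big]\le2. \tag{10}$$

**Proof.** Let $\pi_t$ be the distribution of the walk after $t$ steps, so that $\pi=\sum_{t\ge0}2^{-t-1}\pi_t$. Drawing from $\pi$ and taking one more random step gives the distribution

$$\pi^+=\sum_{t\ge0}2^{-t-1}\pi_{t+1}\le2\pi.$$

By (8), the left-hand side of (10) equals $\sum_{\eta'}\pi^+(\eta')e^{-H(\eta',y)}/Z(y)$, which is at most $2$. □

We can now state the main result.

**Theorem 1.** *Fix $\delta\in(0,1)$ and integers $1\le L\le s$. With probability at least $1-\delta$ over the samples and the randomization, Algorithm 1 returns an $\varepsilon$-SGNE with*

$$\varepsilon=6\sigma\sqrt{\frac{\nu L\ln(4B/\delta)}{\lfloor s/L\rfloor}}+\frac{M}{2^{L}}. \tag{11}$$

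*In particular, for any target accuracy $\varepsilon\in(0,M]$ it suffices to take*

$$L=\Big\lceil\log_2\frac{2M}{\varepsilon}\Big\rceil,\qquad s=L\,\Big\lceil\frac{144\,\nu\sigma^2L\ln(4B/\delta)}{\varepsilon^2}\Big\rceil. \tag{12}$$

**Proof.** Take the expectation of (10) over the data. For fixed $(\eta,i,u)$ the exponent is affine in $y$, because the quadratic terms cancel. Jensen's inequality, conditionally on $\eta$, thus yields

$$\mathbb E_\eta\,\mathbb E_{i,u}\Big[e^{H(\eta,\bar y)-H(T_{i,u}\eta,\,\bar y)}\Big]\le2, \tag{13}$$

where $\bar y=(\bar y_1(\eta),\dots,\bar y_L(\eta))$.

Fix $\eta$, and abbreviate $z=z(\eta)$, $x=x(\eta)$, $\Delta_j=\bar y_j-\bar y_{j-1}$ and $w=\gamma A_i(x)^\top u$. By Lemma 2, $\Delta_j\in\rho_j\mathcal K$, so projecting onto $\rho_j\mathcal K$ does not increase the distance to $\Delta_j$. Therefore

$$\|(T_{i,u}\eta)_j-\Delta_j\|^2\le\|\eta_j+w-\Delta_j\|^2=\|\eta_j-\Delta_j\|^2-2\langle w,\Delta_j-\eta_j\rangle+\|w\|^2.$$

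Sum over $j$, and note that $\sum_j(\Delta_j-\eta_j)=\bar y_L-z$. With $r_i=r_i(\eta):=A_i(x)(\bar y_L-z)$, we obtain

$$H(\eta,\bar y)-H(T_{i,u}\eta,\bar y)\ge\frac\gamma\tau\langle u,r_i\rangle-\frac{L\gamma^2}{2\tau}\|A_i(x)^\top u\|^2. \tag{14}$$

For each fixed $i$, it follows that

$$\begin{aligned}\mathbb E_u\Big[e^{H(\eta,\bar y)-H(T_{i,u}\eta,\,\bar y)}\Big]&\overset{(a)}{\ge}\frac12\,\mathbb E_u\exp\Big(\frac\gamma\tau|\langle u,r_i\rangle|-\frac{L\gamma^2}{2\tau}\|A_i(x)^\top u\|^2\Big)\\&\overset{(b)}{\ge}\frac12\exp\Big(\frac{\gamma\|r_i\|}{\sqrt2\,\tau}-\ell\Big).\end{aligned}$$

In (a) we use (14), the symmetry $u\mapsto-u$, and $\cosh v\ge e^{|v|}/2$. In (b) we use Jensen's inequality, (2), and the identity $L\gamma^2\sigma^2/(2\tau)=\ell$.

Each block has probability $1/B$. Substituting into (13) gives

$$\mathbb E_\eta\exp\Big(\frac{\gamma}{\sqrt2\,\tau}\max_i\|r_i\|\Big)\le4Be^{\ell}=\delta e^{2\ell}.$$

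By Markov's inequality, with probability at least $1-\delta$,

$$\max_i\|r_i\|\le\frac{2\sqrt2\,\tau\ell}{\gamma}=2\sigma\sqrt{\tau L\ell}=6\sigma\sqrt{\frac{\nu L\ell}{m}}. \tag{15}$$

Finally, let $e=\mathbb F^z(x)-\mathbb F(x)$. Standing Assumption 2 and the last inclusion in (9) give

$$\|e_i\|\le\|A_i(x)(z-\theta)\|\le\|r_i\|+\|A_i(x)(\bar y_L-\theta)\|\le\|r_i\|+2^{-L}M.$$

By (4), the pair $(x,e)$ satisfies (3), which proves (11). The choice (12) makes each of the two terms in (11) at most half the target accuracy. □

**Remark 2.** Property (4) is used only at the end of the proof. For every map $S$, the selected model is accurate at its own point $S(z)$. An inexact solver therefore just adds its tolerance to (11).

Because $d$ is absent from (11), the theorem extends to a mapping that is entirely unknown. We take $B=1$.

**Corollary 1.** *Let $\mathbb F:\mathcal X\to\mathbb R^n$ be an unknown $\kappa$-Lipschitz mapping with $\|\mathbb F\|\le M$, where $\kappa$ and $M$ are known. Suppose that each sample is an independent copy of $x\mapsto\mathbb F(x)+W(x)$. Here $W$ is any centered Gaussian random field with known covariance and $\mathbb E\|W(x)\|^2\le\sigma^2$ for all $x$. For all $\iota>0$, $\delta\in(0,1)$ and $1\le L\le s$, there is a procedure whose output satisfies, with probability at least $1-\delta$,*

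$$\operatorname{dist}\big(0,\mathbb F(x)+\mathrm N_{\mathcal X}(x)\big)\le6\sigma\sqrt{\frac{L\ln(4/\delta)}{\lfloor s/L\rfloor}}+\frac M{2^L}+\iota. \tag{16}$$

**Proof.** Fix $h,v>0$. Choose a finite set $\mathcal P\subset\mathcal X$ and a continuous partition of unity $(w_p)_{p\in\mathcal P}$ on $\mathcal X$, with $w_p(x)=0$ whenever $\|x-p\|>h$. Record each sample on $\mathcal P$, and add independent $\mathcal N(0,(v/n)I_n)$ noise at every point. The result is a Gaussian vector with mean $\operatorname{col}(\mathbb F(p))$ and known nonsingular covariance $\Sigma$. Multiplying it by $\Sigma^{-1/2}$ gives $\xi\sim\mathcal N(\theta,I)$. Define

$$\mathbb F^z(x)=A(x)z:=\sum_pw_p(x)(\Sigma^{1/2}z)_p,\qquad \mathcal K=\Big\{z:\max_p\|(\Sigma^{1/2}z)_p\|\le M\Big\}.$$

Then $\theta\in\mathcal K$, and $\|A(x)z\|\le M$ on $\mathcal K$. By convexity, $\|A(x)\|_F^2=\mathbb E\|A(x)(\xi-\theta)\|^2\le\sigma^2+v$. Lemma 1(i) gives $\nu=1$, so Theorem 1 applies to the mapping $\mathbb F^\theta$. Since $\|\mathbb F^\theta-\mathbb F\|\le\kappa h$ on $\mathcal X$, taking $h$ and $v$ small proves (16). □

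The bound (16) involves neither $n$, nor $\kappa$, nor the correlation structure of $W$. If $\mathbb F(x)=x-G(x)$ with $G:\mathcal X\to\mathcal X$, then (3) means $x=\operatorname{proj}_{\mathcal X}(G(x)-e)$. Hence (16) also bounds the fixed-point error $\|x-G(x)\|$.

## 4. Illustrative examples

We first show that the choice of equilibrium matters. Every method that converges to a solution of the sample average game can fail, whether it is the extragradient method or any other.

**Proposition 1.** *For every $d$, there is a two-agent game with $n=d+1$ and $\sigma=M=\nu=1$ whose sample average game almost surely has a unique equilibrium. With probability at least $1-8/d$, that point is not an $\varepsilon$-SGNE for any $\varepsilon<\min\{1,\sqrt{d/(2s)}\}$.*

**Proof.** Let $x_1$ range over the unit ball of $\mathbb R^d$ and $x_2$ over $[-1,1]$, with one block per agent. Take $\xi\sim\mathcal N(\theta,I)$, let $\mathcal K$ be the unit ball, and set

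$$f_1=-\langle x_1,\xi\rangle/\sqrt d,\qquad f_2=\tfrac12x_2^2-x_2\langle x_1,\xi\rangle.$$

Then $A_1=-I/\sqrt d$ and $A_2=-x_1^\top$, so the constants are as stated. With $\bar\xi$ the sample mean, the sample average game has the unique equilibrium $x_1=\bar\xi/\|\bar\xi\|$, $x_2=\min\{1,\|\bar\xi\|\}$.

Let $\theta=0$, so that $\mathbb F(x)=(0,x_2)$. Testing (3) at $x'=(x_1,0)$ gives $x_2\le\varepsilon$. Finally, $s\|\bar\xi\|^2$ has mean $d$ and variance $2d$. By Chebyshev's inequality, it is at least $d/2$ with probability at least $1-8/d$. □

Thus the sample average needs order $n/\varepsilon^2$ samples in this game, while (12) does not depend on $n$. Next, no procedure can improve much on Theorem 1.

**Proposition 2.** *Let $\mathcal X=\mathcal K=[-1,1]^N$, $f_i=\frac12x_i^2-x_i\xi_i$ and $\xi\sim\mathcal N(\theta,I)$, with $B=N$, so that $\sigma=M=\nu=1$. Let $\varepsilon<1$ and $\delta\le1/2$. If a procedure returns an $\varepsilon$-SGNE with probability at least $1-\delta$ for every $\theta\in\mathcal K$, then $\Phi(-\varepsilon\sqrt s)\le2\delta/N$.*

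**Proof.** Testing (3) with $x_i$ replaced by $\theta_i$ shows that an $\varepsilon$-SGNE has $|x_i-\theta_i|\le\varepsilon$ for all $i$. Draw $\theta$ uniformly from $\{-t,t\}^N$, where $\varepsilon<t\le1$. The procedure then recovers $\theta$ with probability at least $1-\delta$. The optimal rule for this task uses the signs of the sample means, so

$$1-\delta\le\big(1-\Phi(-t\sqrt s)\big)^N\le e^{-N\Phi(-t\sqrt s)}.$$

Hence $N\Phi(-t\sqrt s)\le-\ln(1-\delta)\le2\delta$. Now let $t\downarrow\varepsilon$. □

For small $\delta/N$, this forces $\varepsilon$ to be at least of order $\sqrt{\ln(N/\delta)/s}$. With $L$ as in (12), the certificate is therefore optimal up to a factor of order $L$.

As a last example, consider a finite game with $N$ players and at most $a$ actions each. One sample is a payoff table with independent entries in $[-1,1]$ and unknown distributions. Let $\mathcal X$ be the product of simplices, and use one block for each player–action pair. Each $A_i(x)$ is then a probability vector up to sign, so case (b) applies with $\sigma=M=1$, $\nu=2$ and $B\le Na$. Condition (3) implies that every action played is within $2\varepsilon$ of a best response, i.e., $x$ is a well-supported $2\varepsilon$-Nash equilibrium. By Theorem 1,

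$$s=O\big(\varepsilon^{-2}\log^2(2/\varepsilon)\,\log(4Na/\delta)\big)$$

observations of each payoff suffice. The union bound over the whole table asks for order $N\log(a)/\varepsilon^2$.

This linear growth is unavoidable if *every* empirical equilibrium is to be trusted. Give each player two actions. Let two of them play matching pennies with random payoffs in $\{-1,1\}$ of mean $\pm\frac12$, and let the others always receive $0$. At each of the $2^N$ pure profiles, independently, both active players receive $+1$ in all samples with probability $(3/16)^s$. For $s\le0.4N$, such a profile exists with probability tending to one as $N$ grows. It is an exact equilibrium of the empirical game, yet in the true game one player gains $1$ by deviating.

## 5. Conclusion

Under Gaussian or locally dependent uncertainty, dimension-free equilibrium certificates do not require monotonicity. Stability can come from the way an equilibrium is selected, even when the game and the solver have none. Up to a squared logarithm in the accuracy, an $\varepsilon$-SGNE can be found with the number of samples needed in the worst case to estimate the game mapping at one profile.

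Two questions remain. One is whether the factor $L$ in (11) can be removed. The other is whether the same guarantee can be reached with polynomially many calls to the solver.

## Appendix A. On the regularity condition

**Proof of Lemma 1.** Since $\mathcal K$ is compact, $\psi$ is Lipschitz, and all expectations below are finite.

(i) We have $\bar\xi\sim\mathcal N(\theta,\Sigma/m)$. Gaussian integration by parts gives

$$\mathbb E\big[(\bar\xi-\theta)e^{\psi(\bar\xi)}\big]=\frac1m\,\Sigma\;\mathbb E\big[\nabla\psi(\bar\xi)\,e^{\psi(\bar\xi)}\big].$$

After division by $\mathbb E[e^{\psi(\bar\xi)}]$, the last expectation is an average of points of $\lambda\mathcal K$. The inclusion $\Sigma\mathcal K\subseteq\nu\mathcal K$ then gives (1).

(ii) Clearly $\theta\in[-1,1]^d$. Fix an index $k$ and one of the $m$ samples, $\xi^{(r)}$. Put $G=e^{\psi(\bar\xi)}$ and $\alpha=D\lambda/m$. Let $G'$ be the value of $G$ after the entries of $\xi^{(r)}$ indexed by $\mathcal V_k$ are set to zero. Then $G'$ is independent of $\xi_k^{(r)}$.

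Every partial derivative of $\psi$ is bounded by $\lambda$ in absolute value, so $e^{-\alpha}\le G'/G\le e^{\alpha}$. It follows that

$$|G-G'/\cosh\alpha|\le G\tanh\alpha\le\alpha G.$$

Using the independence and $|\xi_k^{(r)}-\theta_k|\le2$, we obtain

$$\big|\mathbb E[(\xi_k^{(r)}-\theta_k)G]\big|=\big|\mathbb E[(\xi_k^{(r)}-\theta_k)(G-G'/\cosh\alpha)]\big|\le2\alpha\,\mathbb E[G].$$

Averaging over $r$ shows that every coordinate of the ratio in (1) is at most $2D\lambda/m$ in absolute value. □
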